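# A simpler proof of stability for model-based stochastic mirror descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Asi and Duchi showed that stochastic model-based methods with accurate models are stable in any strongly convex Bregman geometry, with a bound that involves subgradients only at the optimum. Their proof applies constrained subgradient optimality conditions twice and then interchanges subdifferentiation and expectation. We give a short proof that uses none of these tools. It compares the update and the optimum with points on one line segment each, and it chooses the subgradient at the optimum separately for each sample and iterate.

## 1 Introduction

We revisit the stability of iterative methods for the problem

$$\text{minimize}\;\; F(x)=\mathbb E_P[f(x;S)]\quad\text{subject to}\;\; x\in\mathcal X, \tag{1}$$

with convex losses $f(\cdot;s):\mathbb R^n\to\mathbb R$ and a closed convex domain $\mathcal X$. Given a starting point $x_1\in\mathcal X$, stepsizes $\alpha_k>0$ and independent samples $S_k\sim P$, a model-based method sets

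$$x_{k+1}=\operatorname*{argmin}_{y\in\mathcal X}\Big\{f_{x_k}(y;S_k)+\frac1{\alpha_k}D_h(y,x_k)\Big\}. \tag{2}$$

Here $f_x(\cdot;s)$ approximates the loss near $x$, and $D_h$ is a Bregman divergence.

The main theorem of Asi and Duchi [1, Theorem 1] says that, for accurate models, one step increases the expected divergence to a minimizer $x^\star$ by $O(\alpha_k^2)$, however quickly the losses grow away from $x^\star$. Our purpose is to prove this theorem with less machinery.

### 1.1 Approach and Contribution

The proof in [1] rests on three existence statements:

1. The model has a subgradient at $x_{k+1}$ that certifies optimality in the constrained problem (2).
2. The objective $F$ has a subgradient at $x^\star$ that certifies optimality in the constrained problem (1).
3. This subgradient of $F$ is the mean of a measurable selection from $\partial f(x^\star;s)$.

The first two are instances of the subdifferential sum rule. The third, which is the deepest ingredient, is the interchange theorem $\partial F(x^\star)=\mathbb E[\partial f(x^\star;S)]$ (see [3]).

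We remove all three. Statements 2 and 3 produce a selection $g$ with $\mathbb E\langle g(S),y-x^\star\rangle\ge0$ for *every* $y\in\mathcal X$. A single step needs this only for $y=x_k$, and $x_k$ is known before $S_k$ is drawn. We therefore take, for each sample, the subgradient that maximizes $\langle g,x_k-x^\star\rangle$. The maximum is a one-sided derivative, and its mean is nonnegative because $F$ cannot decrease on the way from $x^\star$ to $x_k$. Only scalars are integrated, so the chosen subgradient need not even be measurable. A comparison along the segment from $x_{k+1}$ to $x^\star$ likewise replaces Statement 1.

The resulting proof, in Section 4.1, has no auxiliary lemmas. It quotes only monotone convergence and the textbook formula (3) for the directional derivative of a single convex function. The saving is greatest for nonsmooth losses; for smooth ones, Statements 1–3 are already routine.

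### 1.2 Related work

The closest work is [1] and its Euclidean predecessor [2, Theorem 1], which use the same argument. It is the simplest earlier proof of the full theorem that we know. We keep its way of using model accuracy and Young's inequality to absorb the displacement $x_{k+1}-x_k$.

Our other ingredients are also classical. Inequality (5) below is the three-point inequality of Chen and Teboulle [4] and Tseng [12], and deriving it by a one-sided variation is standard. Monotone convergence of difference quotients is the elementary opening step in proofs of the interchange theorem such as Bertsekas's [3]. Our contribution is the observation that this step suffices once the subgradient is allowed to depend on the iterate.

For the exact model in Euclidean geometry, nonexpansiveness of the proximal map gives short analyses; see Ryu and Boyd [9], Khaled and Jin [6], and Richtárik et al. [7]. That argument does not cover inexact models or general divergences. Davis et al. [5] and Traoré and Ochs [11] treat Bregman geometry under Lipschitz-type or variance conditions imposed away from the optimum as well. Schaipp et al. [10] build on the one-step lemma of [2] to study a different question, the dependence of suboptimality on the stepsize.

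**Notation** We write $\mathcal X^\star$ for the solution set of (1), $\mathcal F_k=\sigma(S_1,\dots,S_k)$, and $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$. For convex $\phi:\mathbb R^n\to\mathbb R$, the subdifferential $\partial\phi(x)$ is nonempty and compact, and

$$\frac{\phi(x+tv)-\phi(x)}{t}\;\downarrow\;\max_{g\in\partial\phi(x)}\langle g,v\rangle\qquad\text{as }t\downarrow0 \tag{3}$$

for all $x,v\in\mathbb R^n$ [8, Theorems 23.1 and 23.4].

## 2 Models and divergences

**Divergences:** A convex function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ generates

$$D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle.$$

We assume strong convexity in the form $D_h(y,x)\ge\frac12\|y-x\|^2$ on $\mathcal X$.

**Models:** We impose three conditions.

(M.i) Each model $f_x(\cdot;s):\mathbb R^n\to\mathbb R$ is convex.

(M.ii) Each model lies below its loss: $f_x(y;s)\le f(y;s)$ for all $y$.

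(M.iii) There are $\epsilon>0$ and an integrable function $C\ge0$ such that the point $z$ produced by (2) from $x$, with sample $s$ and stepsize $\alpha$, obeys

$$f(z;s)\le f_x(z;s)+\frac{1-\epsilon}{\alpha}D_h(z,x)+\alpha C(s).$$

These follow from Conditions (C.i), (C.ii) and (C.v) of [1]. We do not need Condition (C.iii) of that paper or the equality $f_x(x;s)=f(x;s)$.

We also adopt the conventions implicit in [1]. The losses are measurable in $s$ and integrable at each point of $\mathcal X$. The updates exist and are measurable in $(x_k,S_k)$, and $h$ is differentiable at the iterates.

## 3 Stability guarantees

The statement in [1] involves a subgradient $f'(x^\star;s)\in\partial f(x^\star;s)$ that is specified only during the proof. Some specification is necessary (Example 1), so we make it explicit.

**Theorem 1.** *Suppose the iteration (2) uses models satisfying (M.i)–(M.iii), and let $x^\star\in\mathcal X^\star$. Then*

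$$\mathbb E[D_h(x^\star,x_{k+1})\mid\mathcal F_{k-1}]\le D_h(x^\star,x_k)+\alpha_k^2\left(\frac{\mathbb E\big[\|f'(x^\star;S)\|_*^2\big]}{2\epsilon}+\mathbb E[C(S)]\right) \tag{4}$$

*for each of the following choices of $f'(x^\star;s)\in\partial f(x^\star;s)$:*

*(a) a subgradient of largest dual norm;*

*(b) any integrable selection with $\langle\mathbb E[f'(x^\star;S)],y-x^\star\rangle\ge0$ for all $y\in\mathcal X$.*

Choice (a) is always available, by compactness, and it is the gradient when the loss is differentiable at $x^\star$. Choice (b) includes every selection that the proof in [1] can make, so we recover each bound obtained there. The theorem in [1] is stated with $1/\epsilon$ in place of $1/(2\epsilon)$, although its proof also gives the smaller constant.

Stability of the iterates [1, Corollary 3.1] follows as usual.

**Corollary 3.1.** *In the setting of Theorem 1, suppose that for each $x^\star\in\mathcal X^\star$, one of the choices (a) or (b) has $\mathbb E[\|f'(x^\star;S)\|_*^2]\le\sigma^2$. Put*

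$$V_k=\inf_{x^\star\in\mathcal X^\star}D_h(x^\star,x_k),\qquad B=\frac{\sigma^2}{2\epsilon}+\mathbb E[C(S)],$$

*and assume $V_1<\infty$. Then $\mathbb E[V_{k+1}]\le V_1+B\sum_{i\le k}\alpha_i^2$. If $\sum_k\alpha_k^2<\infty$, then almost surely $V_k$ has a finite limit, and in particular $\sup_kV_k<\infty$.*

Two examples mark the scope of the theorem. Neither is used in the proof.

**Example 1** (The choice of subgradient)**:** Take $\mathcal X=\mathbb R$, $h(x)=x^2/2$ and the exact model $f_x=f$, so that $\epsilon=1$ and $C=0$. Let the loss be $x$ with probability $3/4$ and $3|x|$ with probability $1/4$. Then $x^\star=0$ minimizes $F(x)=\frac34(x+|x|)$.

From $x_1=-3$ with $\alpha_1=1$, the next iterate is $-4$ or $0$, respectively. Hence

$$\mathbb E[D_h(0,x_2)]-D_h(0,x_1)=6-\tfrac92=\tfrac32.$$

Choice (a) has second moment $\frac34+\frac94=3$, so (4) is an equality. The subgradients $1$ and $0$ have second moment only $\frac34$. The bound therefore fails for an arbitrary selection, even with the constant $1/\epsilon$. $\diamond$

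**Example 2** (No optimality certificate)**:** Both segments in our proof have $x^\star$ as an endpoint. The proof thus applies unchanged when $\mathcal X$ is only star-shaped about $x^\star$, with $x_{k+1}$ any measurably chosen minimizer in (2).

For instance, let $\mathcal X\subset\mathbb R^2$ be the union of the coordinate axes, and use the exact model of the deterministic loss $(u,v)\mapsto\max\{u,v\}$. The origin is a minimizer. A selection as in (b) would have to equal zero, which is not a subgradient there. So the certificate on which the earlier proof depends does not exist, yet part (a) still holds. $\diamond$

## 4 Proofs of results from Section 3

### 4.1 Proof of Theorem 1

Since $S_k$ is independent of $\mathcal F_{k-1}$, we may treat $x=x_k$ as fixed and average over the value $s$ of $S_k$. Abbreviate

$$\alpha=\alpha_k,\qquad z=x_{k+1},\qquad f=f(\cdot;s),\qquad m=f_x(\cdot;s).$$

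We may assume $h(x^\star)<\infty$, as otherwise the right side of (4) is infinite.

**The segment from $z$ to $x^\star$.** The function $\Delta(y)=D_h(y,z)-D_h(y,x)$ is affine, because $h(y)$ cancels. Hence $\psi=\alpha m-\Delta$ is convex, and (2) says that $z$ minimizes $\psi+D_h(\cdot,z)$ over $\mathcal X$. Comparing $z$ with $z_t=z+t(x^\star-z)$ for $t\in(0,1]$ gives

$$0\le\psi(z_t)-\psi(z)+D_h(z_t,z)\le t\,[\psi(x^\star)-\psi(z)]+o(t),$$

since $h$ is differentiable at $z$. Thus $\psi(z)\le\psi(x^\star)$, that is,

$$\Delta(x^\star)\le\alpha[m(x^\star)-m(z)]-D_h(z,x). \tag{5}$$

Consequently, for every $g\in\partial f(x^\star)$,

$$\begin{aligned}
\Delta(x^\star)
&\le\alpha[f(x^\star)-f(z)]-\epsilon D_h(z,x)+\alpha^2C(s)\\
&\le-\alpha\langle g,x-x^\star\rangle+\alpha\langle g,x-z\rangle-\frac\epsilon2\|x-z\|^2+\alpha^2C(s)\\
&\le-\alpha\langle g,x-x^\star\rangle+\alpha^2\Big(\frac{\|g\|_*^2}{2\epsilon}+C(s)\Big).
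\end{aligned} \tag{6}$$

The first line uses (M.ii) and (M.iii). The second uses the subgradient inequality and strong convexity, and the third is Young's inequality.

For choice (b), put $g=f'(x^\star;s)$ in (6) and take expectations. The first term has nonpositive mean, which gives (4).

**The segment from $x^\star$ to $x$.** For choice (a), let $g$ attain

$$q(s)=\max_{g\in\partial f(x^\star;s)}\langle g,x-x^\star\rangle.$$

The first term on the right of (6) is then $-\alpha q(s)$, and $\|g\|_*\le\|f'(x^\star;s)\|_*$. It remains to show that $\mathbb E[q(S)]\ge0$. By (3), $q$ is a decreasing limit of difference quotients, which are integrable for $t\in(0,1]$. Monotone convergence and the optimality of $x^\star$ give

$$\mathbb E[q(S)]=\lim_{t\downarrow0}\frac{F(x^\star+t(x-x^\star))-F(x^\star)}{t}\ge0.\qquad\square$$

### 4.2 Proof of Corollary 3.1

Fix the value of $x_k$. On the left of (4), use $V_{k+1}\le D_h(x^\star,x_{k+1})$, and then take the infimum over $x^\star$ on the right. This yields

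$$\mathbb E[V_{k+1}\mid\mathcal F_{k-1}]\le V_k+B\alpha_k^2.$$

Taking expectations and summing proves the first claim. If $\sum_k\alpha_k^2<\infty$, then $V_k+B\sum_{i\ge k}\alpha_i^2$ is a nonnegative supermartingale. It converges almost surely to a finite limit, and so does $V_k$. $\square$

### 4.3 Remarks on measurability

The expectation in choice (a) is well defined however ties are broken. Indeed, $p(v;s)=\max_{g\in\partial f(x^\star;s)}\langle g,v\rangle$ is measurable in $s$ by (3). The largest dual norm of a subgradient is the supremum of $p(v;s)$ over rational $v$ with $\|v\|\le1$, so it is measurable too.

The Euclidean theorem in [2] is phrased differently: it assumes that every *measurable* selection has second moment at most $\sigma^2$. To obtain that version directly from (6), break ties in the definition of $q(s)$ lexicographically. The resulting $g$ is measurable, for the following reason. If a compact convex set has support function $p(\cdot\,;s)$, then its face maximizing $\langle\cdot,d\rangle$ is $\partial p(d;s)$. By (3), the support function of this face is again measurable in $s$. Taking $d=x-x^\star,e_1,\dots,e_n$ in turn leaves a single point with measurable coordinates.
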